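\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RHT}{\mathrm{RHT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Instance-optimal sample size for rotation-invariant\\ two-sample tests of Gaussian means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two Gaussian samples share an unknown positive definite covariance matrix $\Sigma$, and their means differ by $\mu$. For every dimension and every pair $(\mu,\Sigma)$, we determine how many observations the best rotation- and translation-invariant test needs to detect the difference, up to factors that depend only on the error probabilities. The answer is an explicit function of the eigenvalues of $\Sigma$ and the squared coordinates of $\mu$ in its eigenbasis. No asymptotic regime, spectral condition or prior on $\mu$ is involved. The bound is attained by a combination of ridge-regularized Hotelling statistics with complex regularization parameters and one real parameter that may be negative. This test is tuned to the alternative, but keeps its level for every covariance matrix. For spiked covariances, the optimal sample size can have a plateau on which it does not depend on the signal strength, and tests with positive ridge parameters can need polynomially more observations. The lower bound rests on moment bounds for the eigenvectors of Gaussian Gram matrices that hold for arbitrary $\Sigma$ without logarithmic loss.
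\end{abstract}

\section{Introduction}

This paper is concerned with testing whether two $p$-variate Gaussian populations with a common unknown covariance matrix $\Sigma$ have the same mean. Hotelling's $T^2$ test is unavailable when $p$ exceeds the total sample size $n$, and it loses power well before that point. Many of its replacements give up affine invariance but remain invariant under rotations, so that they do not presuppose a coordinate system. Their relative merits depend on the spectrum of $\Sigma$ and on how the mean difference $\mu$ is distributed over the eigenspaces. The question studied here is what the best such test can achieve at a given pair $(\mu,\Sigma)$.

One line of work replaces the Mahalanobis distance by the Euclidean distance \cite{BS,CQ}, with modifications for strongly spiked covariances \cite{AY}. Another regularizes the sample covariance matrix. Chen et al.\ \cite{CPPW} introduced the ridge-regularized Hotelling statistic $\RHT(\lambda)$. Li, Aue, Paul, Peng and Wang \cite{LAPPW}, whose paper is our starting point, computed its local power when $p/n$ and the spectral distribution of $\Sigma$ converge. They tuned $\lambda>0$ to the spectral mass distribution of $\mu$ and combined several tunings into the adaptable test ARHT. Their optimality statements are within the ridge family. More general shrinkage functions are studied in \cite{LAP}, and Robinson and Latimer \cite{RL} optimize over shrinkage functions when $p/n\to\gamma<1$, the spectrum is regular and $\mu$ has a Gaussian prior. Worst-case comparisons over classes of alternatives appear in \cite{cost} and, for kernel tests, in \cite{HSL}. To our knowledge, the performance attainable at an individual $(\mu,\Sigma)$ has not been determined. The viewpoint is close to that of instance-optimal identity testing for discrete distributions \cite{VV}.

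The first contribution is such a determination. Let $\tau_j$ be the eigenvalues of $\Sigma$, let $m_j$ be the squared coordinates of $\mu$ in the eigenbasis, and define $v_j=v_j(n)>0$ by
\[
\sum_{k}\frac{\tau_k^2}{(\tau_k-\tau_j)^2+v_j^2}=n .
\]
For balanced Gaussian samples, the number of observations that is necessary and sufficient for an invariant test is of order $1+n_*$, where $n_*$ is the root of
\[
n\sum_{j,k}\frac{m_jm_k}{(\tau_j-\tau_k)^2+(v_j+v_k)^2}=1 .
\]
The implied constants depend only on the error probabilities. The lower bound covers all invariant tests, quadratic or not.

The second contribution is a test that attains the bound. It is built from the statistics $\RHT(\lambda)$, with $\lambda$ allowed to leave the positive half-line. Its tuning uses the $\tau_j$ and $m_j$, while its level is valid for every covariance matrix. We show that tests with positive $\lambda$, including ARHT, can miss the optimal sample size by a power of $p$. Negative ridge parameters are known to help in regression for a related reason \cite{KLS,TB}.

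The last contribution is the main tool for the lower bound. The overlaps between sample and population eigenvectors are understood in the limit \cite{LP}. Local laws control them up to factors $n^{o(1)}$ under conditions on the spectrum and on $p/n$ \cite{BKYY,KY}; see \cite{vSW} for deformed Gaussian ensembles. Here we need bounds with universal constants for every $\Sigma$. For Gaussian data these are obtained from an area inequality and from a first-moment recursion in the sample size.

Section~\ref{sec:main} states the main results and Section~\ref{sec:test} describes the test. Section~\ref{sec:cons} evaluates the optimal sample size in examples and compares it with positive ridge tests. Section~\ref{sec:disc} contains a discussion. Proofs are given in Section~\ref{sec:proofs}, and technical tools are collected in the Appendix.

\section{The optimal sample size}\label{sec:main}

\subsection{Setting}

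Let $X_{ij}\sim\mathcal N(\mu_i,\Sigma)$, $j=1,\dots,n_i$, $i=1,2$, be independent, with $\Sigma$ positive definite. Put $\mu=\mu_1-\mu_2$, $n=n_1+n_2$ and $\bar n=n_1n_2/n$. A test of $H_0\colon\mu=0$ has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ for every common mean and every covariance matrix. It is \emph{invariant} if it is unchanged by the maps $X_{ij}\mapsto OX_{ij}+b$, with $O$ orthogonal and $b\in\R^p$. With $S_n$ the pooled sample covariance matrix, examples are the tests based on
\[
\RHT(\lambda)=\bar n\,(\bar X_1-\bar X_2)^T(S_n+\lambda I)^{-1}(\bar X_1-\bar X_2).
\]

Let $\tau_1\ge\dots\ge\tau_p>0$ be the eigenvalues of $\Sigma$, and let $m_j$ be the squared coordinate of $\mu$ along the $j$th eigenvector. For $w\in\C$, put
\[
\Psi(w)=\sum_{k=1}^p\frac{\tau_k^2}{|\tau_k-w|^2}.
\]
For $t>0$, let $v_j(t)$ be the unique $v>0$ with $\Psi(\tau_j+\ii v)=t$. For nonnegative weights $q=(q_j)$, define
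\begin{equation}\label{eq:J}
J_q(t)=\sum_{j,k=1}^p\frac{q_jq_k}{(\tau_j-\tau_k)^2+\{v_j(t)+v_k(t)\}^2},\qquad J(t)=J_m(t).
\end{equation}
The function $J$ is continuous and nondecreasing. It does not depend on the choice of eigenvectors within an eigenspace.

\subsection{Main result}

\begin{theorem}\label{thm:main}
For $\alpha,\varepsilon\in(0,1)$ there is a constant $C=C(\alpha,\varepsilon)$ such that the following holds for all $p,n_1,n_2,\mu$ and all positive definite $\Sigma$.
\begin{itemize}
\item[(a)] If $\bar n^2J(Cn)\le n/C$, then every invariant level $\alpha$ test has power at most $\alpha+\varepsilon$ at $(\mu,\Sigma)$. Moreover, every level $\alpha$ test, invariant or not, has power at most $\alpha+\varepsilon$ at some parameter with mean difference $O\mu$ and covariance $O\Sigma O^T$, with $O$ orthogonal.
\item[(b)] If $n\ge C$ and $\bar n^2J(n/C)\ge Cn$, then the test of Algorithm~\ref{algo}, tuned to $(\tau_j,m_j)_{j\le p}$, is invariant, has level $\alpha$, and has power at least $1-\varepsilon$ at $(\mu,\Sigma)$.
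\end{itemize}
\end{theorem}

For $\mu\ne0$, let $n_*=n_*(\mu,\Sigma)$ be the unique root of $tJ(t)=1$. If $n_1=n_2$, then $\bar n=n/4$, and monotonicity of $J$ gives the following statement.

\begin{corollary}\label{cor:main}
Let $n_1=n_2$. If $n\le n_*/C$, no invariant level $\alpha$ test has power above $\alpha+\varepsilon$ at $(\mu,\Sigma)$. If $n\ge16C(1+n_*)$, the test of Algorithm~\ref{algo} has power at least $1-\varepsilon$ there.
\end{corollary}

\begin{remark}\rm
The number $v_j(n)$ can be read as the resolution with which $n$ observations separate the eigenvalue $\tau_j$ from its neighbors. Masses $m_j$ within one resolution width add up before they are squared, whereas well separated masses contribute separately. The level curves of $\Psi$ are familiar from the Mar\v{c}enko--Pastur equation and from Biane's analysis of free convolution \cite{Biane}. Here they are used at finite $n$ and $p$.
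\end{remark}

\subsection{Eigenvector overlaps}

The proof of part (a) relies on the next result.

\begin{theorem}\label{thm:overlap}
There are universal constants $A_0$ and $C_0$ with the following property. Let $g_1,\dots,g_p$ be independent $\mathcal N(0,I_N)$ vectors, let $\tau_1,\dots,\tau_p>0$, and let $\phi_1,\dots,\phi_N$ be an orthonormal eigenbasis of $G=\sum_k\tau_kg_kg_k^T$. Put $\xi_{ij}=g_j^T\phi_i$. Then, for all $j,k$,
\begin{equation}\label{eq:off}
(\tau_j-\tau_k)^2\;\E\sum_i\xi_{ij}^2\xi_{ik}^2\le C_0N(\tau_j^2+\tau_k^2).
\end{equation}
If $r>0$ satisfies $\sum_{k\ne j}\tau_k^2/\{(\tau_k-\tau_j)^2+r^2\}\ge A_0N$, then
\begin{equation}\label{eq:diag}
\E\sum_i\xi_{ij}^4\le C_0N(1+\tau_j^2/r^2).
\end{equation}
\end{theorem}

\section{A test with complex ridge parameters}\label{sec:test}

A fixed orthogonal transformation of the observations yields independent, translation-invariant vectors
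\begin{equation}\label{eq:canon}
x=\bar n^{1/2}(\bar X_1-\bar X_2)\sim\mathcal N(\theta,\Sigma),\qquad y_1,\dots,y_{n-2}\sim\mathcal N(0,\Sigma),
\end{equation}
where $\theta=\bar n^{1/2}\mu$. The test uses a large universal constant $c_0$ and a large constant $A=A(\varepsilon)$. Both are chosen in Section~\ref{sec:upper}.

\begin{algo}[Complex ridge test]\label{algo}\rm\mbox{}
\begin{enumerate}
\item Put $B=\lceil1/\alpha\rceil$, $N=n-2-B$, $Y=(y_1,\dots,y_N)$ and $G=Y^TY$. Write $Q(z)=(G-zI)^{-1}$ and $T(z)=\tr Q(z)$.
\item Put $t=N/(32A)$. If $p>t$, let $\kappa>0$ solve $\Psi(\ii\kappa)=t$. Otherwise put $\kappa=\tau_p/2$.
\item Put $z_0=\sum_{\tau_k\le\kappa}\tau_k-c_0N\kappa$. For each $j$ with $\tau_j>\kappa$, put
\[
w_j=\tau_j+\ii v_j(32t),\qquad z_j=Nw_j+\sum_{k}\frac{\tau_kw_j}{w_j-\tau_k},
\]
and let $\chi_j$ be the indicator of the event $|T(z_j)+1/w_j|\le A^{-1/2}\im(-1/w_j)$.
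\item Let $J_b=J_q(32t)$ with $q_j=m_j\mathbf 1(\tau_j>\kappa)$. Put $M=M_0+M_1$, where
\[
M_0=\frac{I-YQ(z_0)Y^T}{\kappa},\qquad
M_1=J_b^{-1/2}\sum_{\tau_j>\kappa}\frac{\chi_j\,m_j}{\tau_j\im w_j}\,Y\{\im Q(z_j)\}Y^T .
\]
Take $M_1=0$ if $J_b=0$, and use the Moore--Penrose inverse if $G-z_0I$ is singular.
\item Reject if $x^TMx>\max_{1\le b\le B}y_{N+b}^TMy_{N+b}$.
\end{enumerate}
\end{algo}

The test depends only on inner products of the vectors \eqref{eq:canon}, so it is invariant. Under $H_0$ the $B+1$ quadratic forms in the last step are exchangeable, whatever the true covariance matrix. Hence the test has level $\alpha$ even if it is mistuned.

With $S=YY^T/N$ and $\lambda=-z/N$, one has $I-YQ(z)Y^T=\lambda(S+\lambda I)^{-1}$. Thus $x^TM_0x$ is a ridge statistic, and its parameter is negative when $z_0>0$. The form $x^TM_1x$ is a linear combination of imaginary parts of $\lambda\RHT(\lambda)$ at complex values of $\lambda$.

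\section{When positive ridge parameters suffice}\label{sec:cons}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

For strong signals, detection occurs before any part of the spectrum is resolved. The optimal order is then the one familiar from the test of Bai and Saranadasa \cite{BS}, which corresponds to $\lambda=\infty$.

\begin{proposition}\label{prop:BS}
If $|\mu|^2\ge5\|\Sigma\|^2/\|\Sigma\|_F$, then $n_*\asymp\|\Sigma\|_F/|\mu|^2$, whatever the direction of $\mu$.
\end{proposition}

For weaker signals the direction matters.

\begin{proposition}\label{prop:spike}
Let $\Sigma=I+sP$, where $s\ge1$ and $P$ is an orthogonal projection of rank $d$, $1\le d\le p/2$. Then
\[
n_*\asymp\frac{s\sqrt d}{|\mu|^2}+\min\Big\{\frac p{s^2},\frac{\sqrt p}{|\mu|^2}\Big\}\ \text{ if }P\mu=\mu,\qquad
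n_*\asymp\frac{\sqrt p}{|\mu|^2}+\min\Big\{d,\frac{s\sqrt d}{|\mu|^2}\Big\}\ \text{ if }P\mu=0 .
\]
\end{proposition}

When $s^2d$ is small compared with $p$, the first formula has a plateau at $p/s^2$. This is the sample size at which the spikes separate from the bulk of the sample spectrum \cite{BBP,Paul}.

Call a test a \emph{positive ridge test} if its rejection region is a union of a bounded number of events $\{\RHT(\lambda)>c\}$, where $\lambda>0$ and $c$ may depend on $S_n$ and on independent randomization. This includes ARHT and its calibrated versions in \cite{LAPPW}.

\begin{proposition}\label{prop:ridge}
Consider a sequence of models as in Proposition~\ref{prop:spike}, with arbitrary $\mu$ and $p\ge2n$. Suppose that either $n|\mu|^2/\sqrt p\to0$, or both $ns/p\to0$ and $n|\mu|^2/(s\sqrt d)\to0$. Then positive ridge tests of level $\alpha$ have power at most $\alpha+o(1)$.
\end{proposition}

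Two balanced examples show the size of the gap.
\begin{itemize}
\item[(I)] Let $p=2n$, $d=1$ and $P\mu=\mu$, with $s$ a sufficiently large constant. The optimal test detects $|\mu|^2$ equal to a large multiple of $n^{-1}$. Positive ridge tests fail whenever $|\mu|^2=o(n^{-1/2})$.
\item[(II)] Let $|\mu|=1$, $P\mu=0$, $d\asymp\sqrt p$ and $s=p^{3/8}$. Then $n_*\asymp p^{1/2}$. Positive ridge tests fail whenever $n=o(p^{5/8})$.
\end{itemize}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} gives a benchmark against which any invariant procedure can be measured at any parameter value. A procedure that beats it by more than a constant factor must favor some coordinate systems over others.

Tuning to the alternative cannot be avoided in general. Take distinct $\tau_j\in[1,2]$, and let $\Sigma^{-1/2}\mu$ have $\lceil p^{3/4}\rceil$ nonzero eigen-coordinates of equal magnitude. Then $n_*\asymp p^{3/8}/|\mu|^2$ for sufficiently small $|\mu|$. A single test that is powerful for all such $\mu$ needs $n$ of order at least $p^{1/2}/|\mu|^2$, even if $\Sigma$ is known \cite{Baraud}.

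The constants in Theorem~\ref{thm:main} have not been optimized, and no claim is made about the practical performance of Algorithm~\ref{algo}. Since the result holds up to a constant factor in $n$, it does not describe the critical window of a spike. Non-Gaussian data and unequal covariances are left open.

\section{Proofs of the main results}\label{sec:proofs}

Throughout, $\Sigma$ is taken to be diagonal and $z=E+\ii\eta$ with $\eta>0$. If $Q$ is the resolvent at $z$ of a real symmetric $N\times N$ matrix and $T=\tr Q$, then $\im Q=\eta Q^*Q$ and $\im T=\eta\|Q\|_F^2$. For $\tau>0$, the rational function $-1/(T+1/\tau)$ preserves the upper half-plane and equals $-\tau-N\tau^2/z+O(z^{-2})$ at infinity. Therefore
\begin{equation}\label{eq:psi}
\psi_\tau(z):=\frac{\im T}{\eta\,|T+1/\tau|^2}=\int\frac{d\nu(u)}{|u-z|^2},\qquad
\int\psi_\tau(z)\,dE=\frac{\pi N\tau^2}{\eta},
\end{equation}
for a finitely supported positive measure $\nu$ of mass $N\tau^2$.

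\subsection{Proof of Theorem \ref{thm:overlap}}

\subsubsection{Counting eigenvectors with overlaps of a given size}

Fix a set of one or two indices. Let $U$ be the matrix whose rows are the corresponding vectors $g_a$, and let $D$ be the diagonal matrix of the corresponding $\tau_a$. Condition on $G_0=G-U^TDU$, and let $Q$ and $T$ refer to $G_0$. Put $F=UQU^T$, $c_i=DU\phi_i$ and
\[
K=\eta\im T,\qquad \Lambda=\eta\min_a|T+1/\tau_a|,\qquad X=\eta\big(\|F-TI\|+\|QU^T\|\big).
\]
Let $\ell_i$ be the eigenvalue belonging to $\phi_i$. Let $\mathcal M(z)$ be the number of indices $i$ with $|\ell_i-E|\le\eta$ and $\eta\le|c_i|\le2\eta$. We claim that
\begin{equation}\label{eq:count}
\E\big[\mathcal M(z)(1+X^2)\mid G_0\big]\lesssim\min(K,1)^2(1+\Lambda)^{-5}.
\end{equation}

Suppose that $i$ is counted. The equation $(G_0-\ell_i)\phi_i=-U^Tc_i$ gives
\begin{equation}\label{eq:eig}
\phi_i+(z-\ell_i)Q\phi_i=-QU^Tc_i .
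\end{equation}
Multiplying by $U$ yields $(D^{-1}+F)c_i=-(z-\ell_i)UQ\phi_i$. Hence
\begin{equation}\label{eq:res}
|(D^{-1}+TI)c_i|\le2X,\qquad\text{and so}\qquad\Lambda\le2X .
\end{equation}
By \eqref{eq:eig}, $|QU^Tc_i|\le3$, and therefore $\lambda_{\min}(\eta\im F)\le9$. If $K\le1/16$, then $\|Q\|\le1/(4\eta)$, so \eqref{eq:eig} gives $|QU^Tc_i|\ge1/2$ and $X\ge1/4$. Lemma~\ref{lem:gauss}(iv) and Markov's inequality now show that, for each $q\ge1$,
\[
\mP(\mathcal M(z)\ne0\mid G_0)\le C_q\min\{K^q,\;K^{-q},\;(\sqrt K/\Lambda)^q\}.
\]
By interlacing, $\mathcal M(z)\le2+2K$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:count} is at most a constant times $(1+K)^2\mP(\mathcal M(z)\neq0\mid G_0)^{1/2}$. Taking a geometric mean of the preceding bounds proves \eqref{eq:count}.

Each $i$ with $c_i\ne0$ is counted on a set of points $z$ of measure $2\log2$ with respect to $\eta^{-2}dE\,d\eta$.

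\subsubsection{Proof of (\ref{eq:off})}

Use the two indices $j\neq k$. The vector $c_i^\perp=(\tau_k\xi_{ik},-\tau_j\xi_{ij})$ is orthogonal to $c_i$ and has the same length. Its product with $(D^{-1}+TI)c_i$ equals $(\tau_k-\tau_j)\xi_{ij}\xi_{ik}$. By \eqref{eq:res}, this is at most $4\eta X$ in absolute value whenever $i$ is counted at $z$. Integration of \eqref{eq:count} gives
\[
(\tau_j-\tau_k)^2\,\E\Big[\sum_i\xi_{ij}^2\xi_{ik}^2\,\Big|\,G_0\Big]
\lesssim\iint\frac{\min(K,1)^2}{(1+\Lambda)^5}\,dE\,d\eta
\le\sum_{a\in\{j,k\}}\iint\min(1,\psi_{\tau_a}^2)\,dE\,d\eta .
\]
By \eqref{eq:psi} and Lemma~\ref{lem:area}, the set $\{\psi_\tau>u\}$ has area at most $\pi N\tau^2/u$. Each of the last integrals is therefore at most $2\pi N\tau_a^2$.

\subsubsection{A recursion in the sample size}

By \eqref{eq:count}, a large overlap with $g_j$ is unlikely unless $T$ is close to $-1/\tau_j$. The next proposition shows that this is rare.

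\begin{proposition}\label{prop:excl}
Let $T$ be the trace of the resolvent of $\sum_k\tau_kg_kg_k^T$, where the sum runs over any finite index set. Let $\tau>0$ and $0<\delta\le1/(2\tau)$. Put $d_k=(1-\tau_k/\tau)^2+\tau_k^2\delta^2$ and $\Theta=\sum_k\tau_k^2/d_k$. If $\Theta\ge A_0N\tau^2/2$ for a sufficiently large universal constant $A_0$, then, for all $\eta>0$,
\[
\int\E\big[\im T\;\mathbf 1(|T+1/\tau|\le\delta/2)\big]\,dE\lesssim N\tau^2\delta^2\,2^{-\eta\delta/6}.
\]
\end{proposition}

\noindent\emph{Proof.}
Let $T_L$ be the same trace when the $g_k$ have $L$ coordinates, with the models nested in $L$. Define
\[
\mathcal B_L(\rho)=\{|T_L+1/\tau|\le\rho\},\qquad f_L(\rho)=\E[\im T_L\,\mathbf 1_{\mathcal B_L(\rho)}].
\]
By \eqref{eq:psi}, $\int f_L(\delta)\,dE\le\pi L\tau^2\delta^2$. Hence we may assume that $\eta\delta$ exceeds a large universal constant. On $\mathcal B_N(\delta)$ one has $1/(2\tau)\le|T_N|\le N/\eta$, so we may also assume that $\eta\delta\le N$. It suffices to prove
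\begin{equation}\label{eq:rec}
f_L(\rho)\le\tfrac12f_{L+1}(\rho+3/\eta)\qquad(N\le L\le2N,\ \ \rho+3/\eta\le\delta),
\end{equation}
and to apply this inequality $\lfloor\eta\delta/6\rfloor$ times.

\emph{Removing one vector.} Let $Q$ be the resolvent in dimension $L$. Let $Q^{(k)}$ and $T^{(k)}$ be computed without $g_k$, and let $\E_k$ denote expectation over $g_k$. Put
\[
F_k=g_k^TQ^{(k)}g_k,\qquad R_k=\im(g_k^TQg_k)=\frac{\im F_k}{|1+\tau_kF_k|^2},\qquad \tilde R_k=\min(d_kR_k,\delta).
\]
The event $\mathcal A_k=\{|T^{(k)}+1/\tau|\le\rho+1/\eta\}$ is independent of $g_k$. By Lemma~\ref{lem:gauss}(i), $\mathcal B_L(\rho)\subset\mathcal A_k\subset\mathcal B_L(\rho+2/\eta)$. Work on $\mathcal A_k$, where both $\im T_L$ and $\im T^{(k)}$ are at most $\delta$.

By Lemma~\ref{lem:gauss}(iii), $\im F_k\ge\im T^{(k)}/2$ with conditional probability at least $1/12$. The event $|F_k-T^{(k)}|>\delta$ has conditional probability at most $2/(\eta\delta)\le1/24$, and outside it $|1+\tau_kF_k|^2\le5d_k$. Consequently $\E_k\tilde R_k\gtrsim\im T^{(k)}$.

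On the other hand, the Sherman--Morrison formula gives
\[
\im T_L=\eta\|Q\|_F^2\le2\im T^{(k)}+2\tau_k^2\eta^{-1}(\im F_k)R_k .
\]
If $\im F_k\le\eta\delta^2$, it follows that $\im T_L\le2\im T^{(k)}+2\tilde R_k$. The opposite event has conditional probability at most $\im T^{(k)}/(\eta\delta^2)$, so it contributes at most $\im T^{(k)}$ to $\E_k\im T_L$. Thus $\E_k\im T_L\lesssim\E_k\tilde R_k$ on $\mathcal A_k$. Take expectations, multiply by $\tau_k^2/d_k$ and sum over $k$ to obtain
\begin{equation}\label{eq:row}
\Theta f_L(\rho)\lesssim\E\Big[\min\Big(\sum_k\tau_k^2R_k,\;\delta\Theta\Big)\mathbf 1_{\mathcal B_L(\rho+2/\eta)}\Big].
\end{equation}

\emph{Adding one coordinate.} Let $\zeta_k$ be the new coordinate of $g_k$, and put $h=\sum_k\tau_k\zeta_kg_k$ and $V=h^T(\im Q)h$. Given the first $L$ coordinates, $V$ is a nonnegative Gaussian quadratic form with mean $\sum_k\tau_k^2R_k$. Write $\mathcal B^+=\mathcal B_{L+1}(\rho+3/\eta)$. By \eqref{eq:row} and Lemma~\ref{lem:gauss}(i),(iii),
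\[
\Theta f_L(\rho)\lesssim\E[\min(V,\delta\Theta)\mathbf 1_{\mathcal B^+}].
\]
Let $\varphi$ be the last diagonal entry of the resolvent in dimension $L+1$. The Schur complement formula gives $\im\varphi=|\varphi|^2(\eta+V)$. By rotation invariance, conditionally on the eigenvalues, $\varphi$ has mean $T_{L+1}/(L+1)$ and variance at most $2\im T_{L+1}/\{\eta(L+1)^2\}$.

On $\mathcal B^+$ one has $|T_{L+1}|\ge1/(2\tau)$. So the event $|\varphi|<1/\{4\tau(L+1)\}$ has conditional probability $\lesssim\tau^2\im T_{L+1}/\eta$. Outside this event, $V\le16\tau^2(L+1)^2\im\varphi$. Altogether,
\[
f_L(\rho)\lesssim\Big(\frac{N\tau^2}{\Theta}+\frac{\tau^2\delta}{\eta}\Big)f_{L+1}(\rho+3/\eta)
\lesssim\Big(\frac1{A_0}+\frac1{\eta\delta}\Big)f_{L+1}(\rho+3/\eta),
\]
which proves \eqref{eq:rec}. \hfill$\Box$

\subsubsection{Proof of (\ref{eq:diag})}

Use the single index $j$. Put $\tau=\tau_j$ and define $\delta$ by $\tau\delta=\min(1/2,r/\tau)$. Then $\tau^2d_k\le2\{(\tau_k-\tau)^2+r^2\}$, so Proposition~\ref{prop:excl} applies to $G_0$.

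The indices with $|c_i|=\tau|\xi_{ij}|\le2/\delta$ contribute at most $4|g_j|^2/(\tau\delta)^2$ to $\sum_i\xi_{ij}^4$. By \eqref{eq:count}, the expected contribution of the others is at most a constant times
\[
\tau^{-4}\int_{1/\delta}^\infty\eta^2\int\E\big[K(1+\Lambda)^{-5}\big]\,dE\,d\eta .
\]
If $\Lambda>\eta\delta/2$, then $K(1+\Lambda)^{-5}\le8(\eta\delta)^{-3}\psi_\tau$, and \eqref{eq:psi} applies. If $\Lambda\le\eta\delta/2$, then Proposition~\ref{prop:excl} applies. The inner integral is thus
\[
\lesssim N\tau^2\eta^{-1}\big\{(\eta\delta)^{-3}+(\eta\delta)^22^{-\eta\delta/6}\big\}.
\]
Hence $\E\sum_i\xi_{ij}^4\lesssim N/(\tau\delta)^2$, which is \eqref{eq:diag}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}(a)}

Take $n_1\mu_1+n_2\mu_2=0$, and in this subsection let $N=n$. The data are equivalent to a $p\times N$ matrix with independent Gaussian columns of covariance $\Sigma$. The first column has mean $\theta$ and the others are centered. The average of a test over all rotations is a function of the Gram matrix $G$ of these columns. It therefore suffices to show that the laws of $G$ under $\theta$ and under $0$ are within $\varepsilon$ in total variation.

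Fix a large $A$ and put $\Delta^2=\bar n^2J(64AN)/N$. If $C\ge64A$, the hypothesis gives $\Delta^2\le1/C$. Below, $o(1)$ and $o_P(1)$ refer to $\Delta\to0$, uniformly in all other parameters. We show that the distance is at most $4e^{-cA}+o(1)$ for a universal $c>0$. Choosing first $A$ and then $C$ large completes the proof.

\subsubsection{Preparation}

In the notation of Lemma~\ref{lem:geom}, put $r_j=r_{AN}(\tau_j)$ and $\kappa=r_{AN}(0)\ge0$. Then $\Psi(\ii\kappa)\le2AN$ and $r_j\le\tau_j+\kappa$. Lemma~\ref{lem:geom}(ii) gives
\begin{equation}\label{eq:rho}
\rho^2:=\sum_j\frac{\theta_j^2}{\tau_j+\kappa}\lesssim\Delta\sqrt N .
\end{equation}
Split the rows into two classes according to the parity of $j$. The odd and even sums of a nonnegative unimodal sequence differ by at most twice its maximum. In particular, if $\kappa>0$, each class contributes at least $AN/2-1$ to $\Psi(\ii\kappa)$.

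Fix one class. Let $Z^\circ$ be a standard Gaussian matrix with $N$ columns and rows indexed by this class. Let $\Phi=(\phi_1,\dots,\phi_N)$ be an eigenbasis of $Z^{\circ T}\Sigma Z^\circ$, chosen as a function of that matrix. Here and below, $\Sigma$ is restricted to the relevant rows. We claim that
\begin{equation}\label{eq:l4}
\E\sum_i(a^TZ^\circ\phi_i)^4\lesssim N^2\Delta^2\qquad\text{whenever }a_j^2\le\frac{2\theta_j^2}{\tau_j+\kappa}\text{ for all }j .
\end{equation}

First, \eqref{eq:diag} holds within the class with $r=r_j$, up to the value of the constant. If $\tau_j^2/r_j^2>N$, this follows from $\E|g_j|^4\le3N^2$. Otherwise, note that $u\mapsto u^2/\{(u-\tau_j)^2+r_j^2\}$ is unimodal on $(0,\infty)$, with maximum $1+\tau_j^2/r_j^2\le2N$. Since $\Psi(\tau_j+\ii r_j)\ge AN$, the other rows of the class contribute at least $AN/2-4N\ge A_0N$, as required.

If $|\tau_j-\tau_k|\le(r_j+r_k)/2$, then $r_j\asymp r_k$ by the Lipschitz property, and we use \eqref{eq:diag} with the Cauchy--Schwarz inequality. Otherwise we use \eqref{eq:off}. In both cases,
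\[
\E\sum_i\xi_{ij}^2\xi_{ik}^2\lesssim N\Big\{1+\frac{(\tau_j+\kappa)(\tau_k+\kappa)}{(\tau_j-\tau_k)^2+(r_j+r_k)^2}\Big\}.
\]
Changing the signs of rows does not change $\Phi$. Hence the left side of \eqref{eq:l4} is at most $3\sum_{j,k}a_j^2a_k^2\,\E\sum_i\xi_{ij}^2\xi_{ik}^2$. This is $\lesssim N\{\rho^4+\bar n^2J(2AN)\}$ because $r_j\ge v_j(2AN)$, and \eqref{eq:l4} follows.

We now show that deleting $\theta$ from one class changes the law of $G$ by at most $2e^{-cA}+o(1)$, whether or not the other class carries its part of $\theta$. Two applications of this statement give the theorem.

On the first class, define
\[
a_j=\theta_j\tau_j^{-1/2}\mathbf 1(\tau_j>\kappa),\qquad a_j'=\theta_j\tau_j^{1/2}\kappa^{-1}\mathbf 1(\tau_j\le\kappa),
\]
with $a'=0$ if $\kappa=0$. Both vectors satisfy the condition in \eqref{eq:l4}. Let $e$ be the first coordinate vector of $\R^N$, and put $Z=Z^\circ+ae^T$ and $b=\kappa Z^Ta'$. Then $b\sim\mathcal N(0,\kappa^2|a'|^2I)$. The Gram matrix of the first class is
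\begin{equation}\label{eq:G1}
Z^T\Sigma Z+be^T+eb^T+\vartheta ee^T,
\end{equation}
where $\vartheta\le2\kappa\rho^2$ is the sum of $\theta_j^2$ over the rows of the class with $\tau_j\le\kappa$.

\subsubsection{Absorbing the signal on small eigenvalues}

This step is needed only if $\kappa>0$. Write the data of the second class as $\Sigma^{1/2}(\zeta,W)$, where $\zeta$ is the whitened first column. Put $\tilde\Sigma=\kappa^2\Sigma(\Sigma^2+\kappa^2I)^{-1}$. By Lemma~\ref{lem:gauss}(ii), the event
\[
\mathcal E=\{W^T\Sigma\tilde\Sigma W\succeq N\kappa^2I\}
\]
has probability at least $1-2e^{-cA}$. Let $b_-$ be $b$ without its first entry. Put $h=\tilde\Sigma W(W^T\Sigma\tilde\Sigma W)^{-1}b_-$ on $\mathcal E$, and $h=0$ elsewhere. Since $\tilde\Sigma^2(I+\Sigma^2/\kappa^2)=\Sigma\tilde\Sigma$, on $\mathcal E$ we have
\begin{equation}\label{eq:h}
W^T\Sigma h=b_-,\qquad |h|^2+|\Sigma h|^2/\kappa^2\le\varrho^2:=|b|^2/(N\kappa^2).
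\end{equation}
Moreover, $\E\varrho^2=|a'|^2\le2\rho^2$. Define
\[
\tilde G=Z^T\Sigma Z+(\zeta+h,W)^T\Sigma(\zeta+h,W).
\]
On $\mathcal E$, by \eqref{eq:G1} and \eqref{eq:h}, the matrices $G$ and $\tilde G$ differ only in the entry
\[
G_{11}-\tilde G_{11}=2b_1+\vartheta-2h^T\Sigma\zeta-h^T\Sigma h .
\]
The Cauchy--Schwarz inequality gives $|h^T\Sigma\,\E\zeta|\le\sqrt2\kappa\varrho\rho$. Given $(Z,W)$, the $L^2$ norm of the difference is therefore $\lesssim|b_1|+\kappa\rho^2+\kappa\varrho(1+\varrho+\rho)$. By \eqref{eq:rho}, this is $o_P(\kappa\sqrt N)$.

Condition also on the projection of $\zeta$ onto the column space of $\Sigma W$. This fixes all other entries of $G$ and $\tilde G$, and by Markov's inequality the conditional $L^2$ norm of the difference remains $o_P(\kappa\sqrt N)$. Both $G_{11}$ and $\tilde G_{11}$ are now quadratic polynomials in the remaining Gaussian coordinates. Their common quadratic part is a compression of $\Sigma$ of codimension at most $N-1$.

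By interlacing, the squared Frobenius norm of this compression is at least the sum of $\tau_k^2$ over the second class with the $N-1$ largest terms removed. Since $\tau_k^2\ge\kappa^2\tau_k^2/(\tau_k^2+\kappa^2)$, that sum is at least $\kappa^2(AN/2-N)\ge N\kappa^2$. Lemma~\ref{lem:gauss}(v) now shows that the laws of $G$ and $\tilde G$ differ by at most $2e^{-cA}+o(1)$.

\subsubsection{Averaging over eigenvector signs}

Let $u=N^{-1/2}Z^Ta'+g$, with $g\sim\mathcal N(0,I_N)$ independent of everything else. By \eqref{eq:h}, $h=H(N^{-1/2}Z^Ta')$ for a matrix $H$ that depends only on $W$ and has $\|H\|\le1$. Thus $\zeta+h$ can be generated as
\[
\E\zeta+Hu+(I-HH^T)^{1/2}g',
\]
with a further independent standard Gaussian vector $g'$. So $\tilde G$ is obtained from $(Z^T\Sigma Z,u)$ by a Markov kernel that does not depend on $(a,a')$. When $a=a'=0$, this kernel produces the Gram matrix with the signal of the first class deleted. If $\kappa=0$, the same holds with $H=0$ and $\tilde G=G$. It remains to compare the law of $(Z^T\Sigma Z,u)$ with its law under $a=a'=0$.

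All expectations below are taken under the latter law. The likelihood ratio of $(Z,u)$ is
\[
\exp\big\{a^TZe-\tfrac12|a|^2+N^{-1/2}u^TZ^Ta'-\tfrac1{2N}|Z^Ta'|^2\big\}.
\]
Represent $Z=Z^\circ\Phi\diag(s)O^T$, where the uniform signs $s_i$, the Haar orthogonal matrix $O$, and $Z^\circ$ are independent. Then $Z^T\Sigma Z$ does not depend on $s$. Let $\mathcal L$ be the average of the likelihood ratio over $s$. The required distance is at most $\E(1-\mathcal L)_+$.

Put $\beta=N^{-1/2}\Phi^TZ^{\circ T}a$ and $\beta'=N^{-1/2}\Phi^TZ^{\circ T}a'$. The vector $O^Te$ is uniform on the sphere, so $\E\exp(y^TO^Te)\le\exp\{|y|^2/(2N)\}$ for every $y$. The vector $O^Tu$ is standard Gaussian and independent of $O$. Therefore
\begin{align*}
\E[\mathcal L\mid Z^\circ]&\le e^{(|\beta|^2-|a|^2)/2},\\
\E[\mathcal L^2\mid Z^\circ]&\le e^{|\beta|^2-|a|^2}\prod_i\cosh(\beta_i^2+\beta_i'^2)
\le\exp\Big\{|\beta|^2-|a|^2+\sum_i(\beta_i^4+\beta_i'^4)\Big\}.
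\end{align*}
Here $|\beta|^2$ is distributed as $|a|^2\chi_N^2/N$, and $|a|^4/N\lesssim\Delta^2$. The first bound shows that $\E[\mathcal L\mid Z^\circ]$, whose mean is one, has second moment $1+o(1)$. The second bound and \eqref{eq:l4} give $\E[\mathcal L^2\mid Z^\circ]\le1+o_P(1)$. Hence $\E[(\mathcal L-1)^2\mid Z^\circ]=o_P(1)$, and so $\E(1-\mathcal L)_+=o(1)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}(b)}\label{sec:upper}

We use the notation of Algorithm~\ref{algo} and write $Y=\Sigma^{1/2}Z$. The rows of $Z$ are denoted by $g_k$. Subscripts $s$ and $b$ indicate the rows with $\tau_k\le\kappa$ and $\tau_k>\kappa$, respectively. Since $\Psi(\ii\kappa)\le t$, we have $\tr\Sigma_s^2\le2t\kappa^2$, and $Z_b$ has at most $2t$ rows.

\subsubsection{The resolvent at a complex parameter}

The first part of the next proof is a martingale interpolation. An argument of this type is used for real ridge parameters in \cite{CM}.

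\begin{proposition}\label{prop:res}
Let $A$ be sufficiently large. Suppose that $\im w>0$, $\Psi(w)\le N/A$ and $N(\im w)^2\ge A|w|^2/2$. Put $z=Nw+\sum_k\tau_kw/(w-\tau_k)$, and let $\chi$ be the indicator of $|T(z)+1/w|\le A^{-1/2}\im(-1/w)$. Then, for every $a\in\R^p$,
\[
\E\Big|\chi\,a^TZ\{\im Q(z)\}Z^Ta-\sum_ka_k^2\gamma_k\Big|\lesssim A^{-1/2}\sum_ka_k^2\gamma_k,\qquad\gamma_k=\frac{\im w}{|\tau_k-w|^2}.
\]
\end{proposition}

\noindent\emph{Proof.}
Put $T_0=-1/w$, $\omega=\im T_0$ and $\sigma_k=\tau_k/(1+\tau_kT_0)=\tau_kw/(w-\tau_k)$. Then $\im\sigma_k=-|\sigma_k|^2\omega$, $|\sigma_k|\le1/\omega$ and $\sum_k|\sigma_k|^2=|w|^2\Psi(w)$. The points $\zeta_k=Nw+\sum_{l\le k}\sigma_l$ lead from $Nw$ to $z$, and their imaginary parts lie in $[\eta,2\eta]$, where $\eta=\im z$. Moreover, $\eta\omega\ge A/4$. The numbers $\pi_k=|\sigma_k|^2\omega/\eta$ satisfy $\sum_k\pi_k\le2/A$.

Let $G_k=\sum_{l\le k}\tau_lg_lg_l^T$ and $T_k=\tr(G_k-\zeta_kI)^{-1}$. For $k=0$ this agrees with the definition of $T_0$, and $T_p=T(z)$. Stop at the first $k$ with $|T_k-T_0|>\omega/8$. For any step $k$ up to the stopping time, put
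\[
R=(G_{k-1}-\zeta_kI)^{-1},\quad R_-=(G_{k-1}-\zeta_{k-1}I)^{-1},\quad F_1=g_k^TRg_k,\quad F_2=g_k^TR^2g_k .
\]
From $R-R_-=\sigma_kRR_-$ we get $\|R\|_F^2\lesssim\|R_-\|_F^2\lesssim\omega/\eta$ and $|\tr R-T_0|\le\omega/4$. Together with the Sherman--Morrison formula, the same identity gives
\[
T_k-T_{k-1}=\sigma_k(\tr R^2-F_2)-\sigma_k^2\tr(R^2R_-)+\frac{\sigma_k^2F_2(F_1-T_0)}{1+\sigma_k(F_1-T_0)} .
\]

The first term is a martingale difference with conditional variance $\lesssim\pi_k/\eta^2$. The second has modulus $\lesssim\pi_k/\eta$. In the third, the numerator has conditional absolute mean $\lesssim\pi_k\omega$. Its denominator has modulus at least $1/2$ unless $|\sigma_k(F_1-\tr R)|>1/4$, an event of conditional probability $\lesssim\pi_k$. Outside an event of probability $\lesssim1/A$, the stopped value of $|T_k-T_0|$ is therefore bounded by a variable of mean $\lesssim\omega/A$. Markov's inequality gives $\mP(\chi=0)\lesssim A^{-1/2}$.

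Next let $\Gamma=ZQ(z)Z^T$ and $\Gamma^0=(\Sigma-wI)^{-1}$. Fix one or two indices, and let $D$ and $F$ be as in the proof of \eqref{eq:count}. The corresponding blocks of $\Gamma$ and $\Gamma^0$ are $F(I+DF)^{-1}$ and $T_0(I+T_0D)^{-1}$. Their difference is
\[
(I+T_0D)^{-1}(F-T_0I)\big\{I-(D^{-1}+F)^{-1}(F-T_0I)\big\}(I+T_0D)^{-1}.
\]
Here $\|(D^{-1}+F)^{-1}\|\le1/\lambda_{\min}(\im F)$ and $|1+\tau_kT_0|^{-2}=\gamma_k/\omega$. If $\chi=1$, the trace of the resolvent with these rows removed is within $A^{-1/2}\omega+2/\eta$ of $T_0$. The latter event is independent of the removed rows. Conditioning on the other rows and applying Lemma~\ref{lem:gauss}(iv), we obtain
\[
\E\big[\chi|\Gamma_{kl}-\Gamma^0_{kl}|^2\big]\lesssim\gamma_k\gamma_l/A\qquad\text{for all }k,l .
\]
Sign changes of the rows preserve $\chi$, so the variables $\chi\Gamma_{kl}$, $k<l$, are orthogonal. Since $\im\Gamma^0_{kk}=\gamma_k$, the proposition follows. \hfill$\Box$

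\subsubsection{The matrix $M_0$}

Put $H=Y_s^TY_s-z_0I$ and $Q_0=Q(z_0)=(Y_b^TY_b+H)^{-1}$. By Lemma~\ref{lem:gauss}(ii), a universal $c_0\ge16$ can be chosen so that
\[
\tfrac12c_0N\kappa I\preceq H\preceq2c_0N\kappa I,\qquad\|\Sigma_sZ_s\|\lesssim\kappa\sqrt N,\qquad Z_bZ_b^T\succeq\tfrac N4I,\qquad|Y_s^T\theta_s|^2\le2N\kappa|\theta_s|^2
\]
with probability tending to one as $N\to\infty$, uniformly in all other parameters. Work on this event. We have $Z_b^T(\Sigma_bZ_bQ_0)=I-HQ_0$ and $\|HQ_0\|\le4$. Hence
\begin{equation}\label{eq:SZQ}
\|\Sigma ZQ_0\|\lesssim N^{-1/2}.
\end{equation}

For $y\in\R^p$, put $u=Q_0Y^Ty$. Then $\kappa M_0y=y-Yu$ and $Y_b^T(y_b-Y_bu)=Hu-Y_s^Ty_s$. Estimating the two groups of rows separately gives
\begin{equation}\label{eq:M0y}
\kappa|\Sigma^{1/2}M_0y|\lesssim\kappa\sqrt N|u|+N^{-1/2}|Y_s^Ty_s|+|\Sigma_s^{1/2}y_s| .
\end{equation}
Together with \eqref{eq:SZQ}, this shows that $\|\Sigma^{1/2}M_0\Sigma^{1/2}\|\lesssim1$. This matrix differs from $\Sigma_s/\kappa$, padded with zeros, by a matrix of rank at most $2N$. For $y=\theta$,
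\[
\kappa\,\theta^TM_0\theta=|\theta_b-Y_bu|^2+|\theta_s|^2-2\theta_s^TY_su+u^THu\ge\tfrac12|\theta_s|^2+4N\kappa|u|^2 .
\]
Using \eqref{eq:M0y} once more, we conclude that
\begin{equation}\label{eq:M0}
\|\Sigma^{1/2}M_0\Sigma^{1/2}\|_F^2\lesssim N,\qquad\theta^TM_0\theta\ge\frac{|\theta_s|^2}{2\kappa},\qquad|\Sigma^{1/2}M_0\theta|^2\lesssim\theta^TM_0\theta .
\end{equation}

\subsubsection{The matrix $M_1$}

Assume that $J_b>0$. In this step the indices $j,k$ run over eigenvalues above $\kappa$. Since $(u-\tau_j)^2+\tau_j^2\ge(u^2+\tau_j^2)/3$ for all real $u$, we have $\Psi(\tau_j+\ii\tau_j)\le3t$. Hence $\tau_j/\sqrt{32t}\le\im w_j\le\tau_j$, and Proposition~\ref{prop:res} applies to every $w_j$.

Apply it with $a=\Sigma^{1/2}\theta$, sum over $j$ with the weights that define $M_1$, and use Markov's inequality. With probability $1-O(A^{-1/2})$,
\begin{equation}\label{eq:M1sig}
\theta^TM_1\theta\ge\frac{\bar n}{2\sqrt{J_b}}\sum_{j,k}\frac{m_jm_k\,\tau_k/\tau_j}{|w_j-\bar w_k|^2}\ge\frac{\bar n\sqrt{J_b}}2 .
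\end{equation}
The last step symmetrizes in $j$ and $k$.

To bound the noise, observe that
\begin{align*}
z_j-z_0&=Nw_j+c_0N\kappa+\sum_{\tau_l\le\kappa}\frac{\tau_l^2}{w_j-\tau_l}+w_j\sum_{\tau_l>\kappa}\frac{\tau_l}{w_j-\tau_l},\\
z_j-\bar z_k&=(w_j-\bar w_k)\Big\{N-\sum_l\frac{\tau_l^2}{(w_j-\tau_l)(\bar w_k-\tau_l)}\Big\}.
\end{align*}
The Cauchy--Schwarz inequality gives $|z_j-z_0|\lesssim N\tau_j$ and $|z_j-\bar z_k|\asymp N|w_j-\bar w_k|$. Let $\ell_i$ be the eigenvalues of $G$. If $\chi_j=1$, then $\sum_i|\ell_i-z_j|^{-2}\lesssim1/(N\tau_j^2)$. For real $\ell$,
\[
\frac1{|\ell-z_j|^2|\ell-z_k|^2}\le\frac2{|z_j-\bar z_k|^2}\Big(\frac1{|\ell-z_j|^2}+\frac1{|\ell-z_k|^2}\Big).
\]
Write $\im Q(z_j)=Q_0(G-z_0I)^2\{\im Q(z_j)\}Q_0$ and use \eqref{eq:SZQ}. This yields
\begin{align}
\|\Sigma^{1/2}M_1\Sigma^{1/2}\|_F^2
&\lesssim\frac1{J_b}\sum_{i=1}^N\Big\{\sum_j\frac{\chi_jm_j}{\tau_j}\Big(1+\frac{N^2\tau_j^2}{|\ell_i-z_j|^2}\Big)\Big\}^2\nonumber\\
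&\lesssim\frac N{J_b}\Big\{\Big(\sum_j\frac{m_j}{\tau_j}\Big)^2+\sum_{j,k}\frac{m_jm_k(\tau_j^2+\tau_k^2)}{\tau_j\tau_k|w_j-\bar w_k|^2}\Big\}\lesssim N .\label{eq:M1noise}
\end{align}
The final bound uses $\tau_j^2+\tau_k^2\le|w_j-\bar w_k|^2+2\tau_j\tau_k$ and Lemma~\ref{lem:geom}(ii). Since $M_1$ is nonnegative definite, it also follows that $|\Sigma^{1/2}M_1\theta|^2\lesssim\sqrt N\,\theta^TM_1\theta$.

\subsubsection{Conclusion}

If $\tau_j\le\kappa$, then $\Psi(\tau_j+\ii\kappa)\ge\Psi(\ii\kappa)/2=t/2$, so $v_j(t/2)\ge\kappa$. By Lemma~\ref{lem:geom}(iii),
\[
\bar n\sqrt{J(t/2)}\le\frac{|\theta_s|^2}{2\kappa}+\bar n\sqrt{J_b}.
\]
Choose $A=A(\varepsilon)$ large and then $C$ large. With probability at least $1-\varepsilon/2$, the bounds \eqref{eq:M0}--\eqref{eq:M1noise} all hold. Also $t/2\ge n/C$. On this event,
\[
\mathcal S:=\theta^TM\theta\ge\tfrac12\bar n\sqrt{J(t/2)}\ge\tfrac12\sqrt{CN}.
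\]
Given $Y$, each form $y_{N+b}^TMy_{N+b}$ has mean $\tr(M\Sigma)$ and variance $\lesssim N$. The form $x^TMx$ has mean $\tr(M\Sigma)+\mathcal S$ and variance $\lesssim N+\sqrt N\mathcal S$. By Chebyshev's inequality, the conditional probability of acceptance is $\lesssim B/C+C^{-1/2}$. This is at most $\varepsilon/2$ for large $C$. \hfill$\Box$

\subsection{Proofs for Section \ref{sec:cons}}

\emph{Proposition~\ref{prop:BS}.} If $t\le\|\Sigma\|_F^2/(2\|\Sigma\|^2)$, the definition of $v_j$ gives $\|\Sigma\|_F^2/(2t)\le v_j(t)^2\le\|\Sigma\|_F^2/t$. All denominators in \eqref{eq:J} then lie between $2\|\Sigma\|_F^2/t$ and $5\|\Sigma\|_F^2/t$. By hypothesis, this range of $t$ contains $\sqrt5\|\Sigma\|_F/|\mu|^2$. Hence $\sqrt2\le n_*|\mu|^2/\|\Sigma\|_F\le\sqrt5$. \hfill$\Box$

\medskip\noindent
\emph{Proposition~\ref{prop:spike}.} If $\Sigma\mu=\tau\mu$, the equation $tJ(t)=1$ is equivalent to
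\[
\sum_k\frac{\tau_k^2}{(\tau_k-\tau)^2+t|\mu|^4/4}=t .
\]
The left side is a sum of two decreasing functions of $t$, one for each eigenspace. The root is within a factor $2$ of the larger of the two roots obtained by keeping only one of these functions. Solving these two equations gives the stated orders. \hfill$\Box$

\medskip\noindent
\emph{Proposition~\ref{prop:ridge}.} Condition on $S_n$ and on the randomization, which are independent of $x$. Put $M=\lambda(S_n+\lambda I)^{-1}$ and let $\Pi$ project onto the kernel of $S_n$. Then $\Pi\preceq M\preceq I$, so
\[
\sigma:=\|\Sigma^{1/2}M\Sigma^{1/2}\|_F\ge\|\Sigma^{1/2}\Pi\Sigma^{1/2}\|_F\ge\max\big\{\sqrt{p/2},\;s\tr(P\Pi)/\sqrt d\big\}.
\]
With $Y=(y_1,\dots,y_{n-2})$, we have $d-\tr(P\Pi)\le\|PY\|_F^2/\lambda_{\min}(Y^TY)=O_P(dns/p)$. Either hypothesis thus gives $|\theta|^2/\sigma=o_P(1)$, uniformly in $\lambda$.

Write $x=\theta+x_0$. The conditional $L^2$ norm of $x^TMx-x_0^TMx_0$ is at most $|\theta|^2+2\sqrt\sigma|\theta|=o_P(\sigma)$. By the Carbery--Wright inequality \cite{CW}, the conditional probability that $x_0^TMx_0$ falls in a given interval of length $u\sigma$ is $\lesssim\sqrt u$. So, with probability tending to one, the test makes the same decision at $x$ as at $x_0$. \hfill$\Box$

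\appendix
\section{Appendix: technical tools}

\begin{lemma}\label{lem:gauss}
Let $Q$ be the resolvent at $z=E+\ii\eta$ of a fixed real symmetric $N\times N$ matrix. Put $T=\tr Q$ and $K=\eta\im T$.
\begin{itemize}
\item[(i)] A symmetric rank-one update, or the deletion of one row and the corresponding column, changes $T$ by at most $1/\eta$.
\item[(ii)] Let $Z$ be a standard Gaussian matrix with $N$ columns, $0\preceq D\preceq I$, and $u\ge N$. With probability at least $1-2e^{-u}$, $\|Z^TDZ-(\tr D)I\|\lesssim(u\tr D^2)^{1/2}+u$. If $Z$ has at most $N/16$ rows, then $ZZ^T\succeq(N/4)I$ with probability at least $1-2e^{-N/32}$.
\item[(iii)] A nonnegative quadratic form in a centered Gaussian vector is at least half its mean with probability at least $1/12$.
\item[(iv)] Let $U$ be standard Gaussian with one or two rows, and let $F=UQU^T$. For each $q\ge1$, the $L^q$ norm of $\eta(\|F-TI\|+\|QU^T\|)$ is at most $C_q\sqrt K$. If $K\ge C_q$, the $L^q$ norm of $1/\lambda_{\min}(\eta\im F)$ is at most $C_q/K$.
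\item[(v)] For polynomials $f,g$ of degree at most two in a Gaussian vector, the total variation distance between their laws tends to zero as $\E(f-g)^2/\mathrm{Var}(f)\to0$, uniformly in the dimension.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.}
Part (i) follows from the Sherman--Morrison and Schur complement formulas. For (ii), combine the Hanson--Wright inequality with a net of the unit sphere, and see Corollary~5.35 of \cite{Ver}. Part (iii) is the Paley--Zygmund inequality.

The first claim in (iv) follows from $\|Q\|_F=\sqrt K/\eta$ and the equivalence of moments of Gaussian polynomials. For the second, write $V=\eta\im F=\sum_l\omega_lu_lu_l^T$, with independent standard Gaussian vectors $u_l$, $0\le\omega_l\le1$ and $\sum_l\omega_l=K$. For a unit vector $c$ and $s>0$, $\E\exp(-sc^TVc)\le(1+2s)^{-K/2}$. So the negative moments of $c^TVc$ are at most those of $\chi_K^2$, which settles the case of one row. For two rows, integration over an arc around the lowest eigenvector gives
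\[
\lambda_{\min}(V)^{-q}\le C_q\|V\|^{1/2}\int_{|c|=1}(c^TVc)^{-q-1/2}\,dc,
\]
and the Cauchy--Schwarz inequality completes the argument.

For (v), take a sequence of pairs along which the ratio tends to zero, normalized so that $f$ has mean zero and variance one. Along a subsequence, $f$ and $g$ converge in law to a common limit. This limit has variance one, because the fourth moments are bounded. By Theorem~3.1 of \cite{NP}, Gaussian polynomials of bounded degree that converge in law to a nonconstant limit also converge in total variation. \hfill$\Box$

\medskip
The next lemma is a case of the known comparison between area and half-plane capacity \cite{LLN}. A direct proof is included.

\begin{lemma}\label{lem:area}
Let $\nu$ be a finitely supported positive measure on $\R$. Then the set of $z$ in the upper half-plane with $\int|u-z|^{-2}d\nu(u)>1$ has area at most $\pi\nu(\R)$.
\end{lemma}

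\noindent\emph{Proof.}
Let $h(z)=\im\int(u-z)^{-1}d\nu(u)$. The set in question is $\Omega=\{h>\eta\}$. It is bounded and contains a half-disc around each atom. Its boundary $\Gamma$ in the upper half-plane is piecewise smooth, and $h=\eta$ on $\Gamma$. Let $\Omega'$ be the exterior of $\Omega$ in the upper half-plane. Both $h$ and $\eta$ are harmonic in $\Omega'$ and vanish on its real boundary. At infinity, $h=\nu(\R)\eta/|z|^2+O(|z|^{-2})$. With $\partial$ the normal derivative pointing out of $\Omega$, Green's identities give
\[
\pi\nu(\R)=\int_\Gamma(h\,\partial\eta-\eta\,\partial h)=\int_\Gamma(\eta\,\partial\eta-h\,\partial h)=\mathrm{area}(\Omega)+\iint_{\Omega'}|\nabla h|^2 .
\]
The last integral is nonnegative. \hfill$\Box$

\begin{lemma}\label{lem:geom}
For $t>0$ and $u\in\R$, let $r_t(u)$ be the distance from $u$ to $\{w\in\C\colon\Psi(w)\le t\}$.
\begin{itemize}
\item[(i)] The function $r_t$ is $1$-Lipschitz. If $r=r_t(u)>0$, then $t\le\Psi(u+\ii r)\le2t$. In particular, $v_j(2t)\le r_t(\tau_j)\le v_j(t)$.
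\item[(ii)] If $\kappa\ge0$ and $\Psi(\ii\kappa)\le t$, then $\{\sum_jq_j/(\tau_j+\kappa)\}^2\lesssim J_q(32t)$ for all nonnegative weights $q$.
\item[(iii)] The map $q\mapsto J_q(t)^{1/2}$ is subadditive.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.}
(i) A distance function is $1$-Lipschitz, and the lower bound on $\Psi$ follows by continuity. There is a point $w$ with $|w-u|=r$ and $\Psi(w)\le t$. The inequality $|\tau-w|^2\le2|\tau-u-\ii r|^2$, valid for real $\tau$, gives the upper bound.

(ii) By a limiting argument we may assume that $\kappa>0$. Put $\Omega=\{\Psi>16t\}$. We first show that
\begin{equation}\label{eq:areaw}
\iint_\Omega(|w|+\kappa)^{-2}\lesssim1 .
\end{equation}
The disc $|w|\le2\kappa$ contributes a bounded amount. Consider an annulus $R<|w|\le2R$ with $R=2^l\kappa$, $l\ge1$. On it, the eigenvalues outside $[R/2,4R]$ contribute at most $8\Psi(\ii\kappa)\le8t$ to $\Psi(w)$. Let $p_l$ be the number of eigenvalues in $[R/2,4R]$. By Lemma~\ref{lem:area}, the part of $\Omega$ in the annulus has area $\lesssim R^2p_l/t$. Since $\sum_lp_l\le4\,\#\{k\colon\tau_k\ge\kappa\}\le8t$, the bound \eqref{eq:areaw} follows.

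Now put $r_j=r_{16t}(\tau_j)\le\tau_j+\kappa$ and $f(w)=\sum_jq_jr_j^{-2}\mathbf 1(|w-\tau_j|<r_j/2)$. This function is supported in $\Omega$. If two of its discs meet, then $|\tau_j-\tau_k|\le(r_j+r_k)/2$, and so $r_j\asymp r_k$. Using (i), we get $\iint f^2\lesssim J_q(32t)$. Finally, $\sum_jq_j/(\tau_j+\kappa)\lesssim\iint f(w)/(|w|+\kappa)$. The claim follows from \eqref{eq:areaw} and the Cauchy--Schwarz inequality.

(iii) With $w_j=\tau_j+\ii v_j(t)$, the kernel in \eqref{eq:J} is $|w_j-\bar w_k|^{-2}$. It is the Schur product of the nonnegative definite kernel $\ii/(w_j-\bar w_k)$ with its conjugate, and so it is nonnegative definite. \hfill$\Box$

\end{document}
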